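# Joint Membership Inference Attacks: Exact Recovery and the Limits of Ridge Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hong, Lee and Ahn recently treated membership inference against ridge regression as a multiple-testing problem. Their attacks control the false discovery rate (FDR) under a conditional sufficiency assumption, and the asymptotic power they compute vanishes once the ridge penalty is large. We show that, in the same model, the whole membership vector can be recovered in polynomial time. For every design with nonzero rows, every penalty and every level $q$, a lattice attack has FDR at most $q$ and true positive rate at least $1-q$ in finite samples. It needs neither the sufficiency assumption nor reference data, and a variant works without knowing the penalty. Since this attack reads the predictions to high precision, we also study perturbed releases under Gaussian designs. When the dimension grows sublinearly in the number of candidates, we find the noise level at which the best attack passes from almost perfect recovery to guessing. In the proportional regime, we determine the exact phase boundary of a linear programming attack and prove that it is stable.

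## 1 Introduction

A membership inference attack (MIA) uses a trained model to decide which records were in its training set [20]. An adversary who holds many candidate records wants a list of declared members that is both reliable and complete. These two goals are measured by the false discovery rate (FDR) and the true positive rate (TPR).

Hong, Lee and Ahn [11] study this problem for ridge regression. They score each candidate by the local FDR of its residual. They prove that $\mathrm{FDR}\le q$ if the other candidates carry no further information about a given candidate's membership [11, Assumption 5 and Proposition 6]. For isotropic Gaussian designs, they compute the limiting TPR of their sample-level rule [11, Proposition 9]. This limit is always below one. It is zero under strong regularization whenever $q$ is below the proportion $\pi_0$ of non-members. They suggest that a large penalty can therefore disable FDR-controlled attacks in general.

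The other candidates, however, carry a great deal of information. The fitted coefficients satisfy the normal equations, and once those coefficients are known, the equations are linear in the membership vector. They impose one constraint per predictor on that vector, whatever the penalty. We use these constraints to decode all memberships together. The difficulty is that the system is usually underdetermined and that its matrix depends on the unknown vector.

**Contributions.**

- In the model of [11], we give a polynomial-time attack with $\mathrm{FDR}\le q$ that detects each member with probability at least $1-q$. The guarantee holds in finite samples for every $q$, every penalty and every design with nonzero rows (Theorem 3). It extends to unknown penalties and to kernel ridge regression, two cases for which [11] has no guarantee.
- For coefficients released with Gaussian noise and sublinear dimension, we prove an all-or-nothing threshold that applies to all attacks. The threshold does not depend on the penalty (Theorem 5).
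- In the proportional regime, we find the exact recovery boundary of a linear program and prove stability under perturbations of constant size (Theorem 7). Increasing the penalty can turn failure of this attack into success (Corollary 8).

Appendix A contains the proofs. Appendix B shows that the sufficiency assumption of [11] fails whenever the covariates have a density.

### 1.1 Related work

**Membership inference with error control.** The closest work is [11]. Zhao et al. [25], Liu et al. [16] and Niu et al. [18] calibrate a given membership score against known non-members, in the manner of conformal outlier testing [3]. These methods apply to general models, but they need a calibration sample and their power depends on the score supplied. Tan et al. [22] analyze single-target attacks on linear and ridge regression.

**Attacks that solve equations.** Linear reconstruction goes back to Dinur and Nissim [4]. Kasiviswanathan et al. [12] use the first-order conditions of $M$-estimators to recover a private attribute. Golbari et al. [8] use stationarity conditions to select members from a candidate pool, which is also our starting point. Their evaluation is empirical, and they note that the solution is unique when the candidate gradients are linearly independent. In our setting this requires at least as many predictors as candidates. Voyez et al. [23] and Kuboyama [13] solve binary membership equations numerically, for aggregated time series and boosted trees respectively. Yu et al. [24] apply lattice reduction to secure aggregation. We are not aware of an earlier polynomial-time recovery guarantee or sharp recovery threshold for the underdetermined ridge system.

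**Recovery of binary vectors.** Our lattice construction follows Lagarias and Odlyzko [14], and its union bound follows Frieze [6]. Gamarnik and Zadik [7] use this method to recover discrete regression coefficients. Linear programming thresholds for a measurement matrix independent of the signal are given in [5, 21, 2]. The all-or-nothing phenomenon was established for sparse regression by Reeves et al. [19], and our converse uses the planting argument of [1]. To handle the dependence between matrix and signal, we change variables from responses to residuals. This step is related to Kac–Rice computations for empirical risks [17].

## 2 Setup and performance criteria

### 2.1 Multiple-target membership inference

We use the model of [11]. There are $N$ candidates $(x_i,y_i)$. The $x_i$ are the rows of $X\in\mathbb R^{N\times p}$, and
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I_N),\quad\sigma>0 .$$
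The indicators $M_i$ are i.i.d. Bernoulli$(\pi_1)$ and independent of the data, where $\pi_1=1-\pi_0\in(0,1)$. The $n=\sum_iM_i$ members form $(X_{\rm tr},Y_{\rm tr})$. For a penalty $\lambda>0$, the fitted model is
$$\widehat\beta=(X_{\rm tr}^\top X_{\rm tr}+\lambda I)^{-1}X_{\rm tr}^\top Y_{\rm tr}.$$
The adversary sees $X$, $Y$ and $\widehat Y=X\widehat\beta$, and returns $\widehat M\in\{0,1\}^N$. Since $\widehat\beta$ lies in the row space of $X$, it can be computed as $X^+\widehat Y$.

Let $r=Y-\widehat Y$, and let $K=XX^\top$ have columns $k_1,\dots,k_N$. With $\circ$ denoting the entrywise product, the normal equations give
$$X^\top(M\circ r)=\lambda\widehat\beta,\qquad \sum_{i=1}^NM_ir_ik_i=\lambda\widehat Y. \tag{1}$$
Unmarked norms are Euclidean or operator norms, and "w.h.p." means with probability tending to one as $N\to\infty$.

### 2.2 Performance criteria

**Definition 1** (False discovery rate). *With $R=\sum_i\widehat M_i$ and $V=\sum_i\widehat M_i(1-M_i)$, set $\mathrm{FDR}=\mathbb E[V/\max\{R,1\}]$.*

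**Definition 2** (True positive rate). *For a member $i$, set $\mathrm{TPR}(i)=\mathbb P(\widehat M_i=1\mid M)$. The overall rate, averaged also over $M$, is $\mathrm{TPR}=\mathbb E[\widehat M^\top M/\max\{n,1\}]$.*

## 3 FDR-controlled membership inference via the normal equations

### 3.1 Joint attacks

By (1), the vector $(M,1)$ is a short integer relation among $r_1k_1,\dots,r_Nk_N$ and $-\lambda\widehat Y$. If $\lambda$ is unknown, we eliminate it with the product $u\wedge v=uv^\top-vu^\top$, since (1) implies $\sum_iM_ir_i\,k_i\wedge\widehat Y=0$. Algorithm 1 searches for these relations by LLL reduction [15].

---
**Algorithm 1** Lattice MIA

**Input:** $X$, $Y$, $\widehat Y$, a precision $B\in\mathbb N$, and $\lambda$ if it is known.

1. If $\lambda$ is known, set $A=[r_1k_1,\dots,r_Nk_N,-\lambda\widehat Y]$. Otherwise let $A$ be the $N^2\times N$ matrix whose $i$th column lists the entries of $r_i\,k_i\wedge\widehat Y$.
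2. Compute an integer matrix $\widetilde A$ whose entries are within $1$ of those of $2^BA$.
3. Let $(z,\widetilde Az)$ be the first vector of an LLL-reduced basis of the lattice $\{(z,\widetilde Az):z\text{ integral}\}$.
4. **Return** $\widehat M_i=\mathbb I(z_i\ne0)$ for $i\le N$.

---

The running time is polynomial in $N$, $p$, $B$ and $\log D$, where $D\ge2$ bounds the magnitudes of the inputs. It suffices to read the inputs to $B+O(\log(NpD))$ binary places.

The second attack is meant for releases of limited accuracy. It relaxes (1) to the unit cube. Its cost function $f:\mathbb R\to\mathbb R$ is Lipschitz with $f(0)=0$, for example $f\equiv0$ or $f(x)=|x|$.

---
**Algorithm 2** Convex MIA

**Input:** $X$, $Y$, $\lambda$, a released vector $\widetilde\beta$, a tolerance $\eta\ge0$, and $f$.

1. Set $\widetilde r=Y-X\widetilde\beta$.
2. Minimize $\sum_if(\widetilde r_i)w_i$ over $w\in[0,1]^N$, subject to $\|X^\top(w\circ\widetilde r)-\lambda\widetilde\beta\|\le(\|X\|^2+\lambda)\eta$.
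3. **Return** $\widehat M_i=\mathbb I(w_i>1/2)$.

---

For $\widetilde\beta=\widehat\beta$ and $\eta=0$, step 2 is a linear program, which we call the *exact program*.

### 3.2 False discovery rate guarantee

Our main result uses only the randomness of the response noise.

**Theorem 3.** *Fix $X$, $\beta$, $M$, $\lambda>0$ and $q\in(0,1)$, and let $s=\sigma/(1+\|K\|/\lambda)$. Suppose that one of the following holds.*

*(a) The penalty is known and every $x_i$ is nonzero. In this case set $\theta=s\min_iK_{ii}$.*

*(b) The penalty is unknown, $N\ge2$, $M\neq0$, and $\Delta:=\min_{i<j}(K_{ii}K_{jj}-K_{ij}^2)>0$. In this case set $\theta=s^2\Delta/(4\lambda)$.*

*If $B\ge8(N+1)^2+\log_2\frac1{\theta q^2}$, then Algorithm 1 satisfies*
$$\mathbb P(\widehat M=M\mid X,M)\ge1-q .$$
*In particular, conditionally on $(X,M)$, we have $\mathrm{FDR}\le\mathbb P(V\ge1)\le q$ and $\mathrm{TPR}(i)\ge1-q$ for every member $i$.*

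The condition $\Delta>0$ says that no two rows are parallel. A zero row has no effect on the fit and can be discarded, so (a) gives FDR control for every covariate distribution. Every sufficiently large $B$ works. Hence the adversary needs only crude bounds on $\sigma$ and, in case (b), on $\lambda$. Neither $\beta$, $\pi_0$ nor $n$ is used.

Theorem 3 gives the FDR bound of [11, Proposition 6] without its assumption and without oracle nuisance quantities. In the regime of [11, Proposition 9], one may take $q=2^{-N}$ with $B=O(N^2)$. The limiting TPR is then one for every aspect ratio, penalty and $\pi_0$. The collapse of power found in [11] is thus specific to the attack analyzed there.

The proof rests on one observation. Given all other residuals, each $r_i$ is Gaussian with standard deviation at least $s$. This makes every spurious integer relation unlikely. Appendix A.1 gives the details.

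### 3.3 Extension to kernel ridge regression

Let $K$ be any positive semidefinite kernel matrix, and let $\mathcal I$ index the members. Kernel ridge regression has $\widehat Y=K_{\cdot\mathcal I}(K_{\mathcal{II}}+\lambda I)^{-1}Y_{\mathcal I}$ and $r_{\mathcal I}=\lambda(K_{\mathcal{II}}+\lambda I)^{-1}Y_{\mathcal I}$. The second identity in (1) therefore still holds. The proof of Theorem 3 uses only that identity and the fact that $Y$ is Gaussian with covariance $\sigma^2I$. So the theorem holds for kernel ridge regression with an arbitrary regression function, with $x_i\neq0$ read as $K_{ii}>0$. For the Gaussian kernel, $\Delta>0$ whenever the inputs are distinct.

## 4 Minimal FDR level and asymptotic power

By Theorem 3, an exact release allows arbitrarily small FDR together with almost full power. We now ask what survives when the release is perturbed.

**Assumption 4.** *The $x_i$ are i.i.d. $\mathcal N(0,\Sigma)$, with $\|\Sigma\|,\|\Sigma^{-1}\|,\|\beta\|\le C_0$. The parameters $\sigma$ and $\pi_0$ are fixed. The sequences $p$ and $\lambda$ are deterministic, with $p\to\infty$, $p/N\to\delta\in[0,\infty)$ and $\lambda/(\pi_1N)\to\alpha\in(0,\infty)$.*

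Thus $\lambda/n\to\alpha$ and $p/n\to\gamma:=\delta/\pi_1$, in the notation of [11].

### 4.1 Minimal attainable FDR level

Suppose that the adversary receives only $X$, $Y$ and
$$\widetilde\beta=\widehat\beta+\frac{\vartheta\sqrt N}{N+\lambda}\,\xi ,$$
where $\xi\sim\mathcal N(0,I_p)$ is independent noise and $\vartheta=\vartheta_N\in(0,1]$. Let $H$ denote the binary entropy in nats.

**Theorem 5.** *Let Assumption 4 hold.*

*(a) There is an attack with the following property. For each $q\in(0,1)$ there is a constant $C_q$, depending only on $q,\pi_0,\sigma,\delta,C_0$, such that*
$$\liminf_{N\to\infty}\frac pN\log\frac1{C_q\vartheta}>H(\pi_0)$$
*implies $\mathrm{FDR}\le q$ and $\mathrm{TPR}\ge1-q$ for all large $N$.*

*(b) Suppose that $\delta=0$ and $\frac pN\log\frac1\vartheta\to\kappa$. If $\kappa>H(\pi_0)$, the same attack has $\mathrm{FDR}\to0$ and $\mathrm{TPR}\to1$. If $\kappa<H(\pi_0)$, then every attack, even one that knows all model parameters, satisfies*
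$$\mathrm{TPR}\le\mathrm{FDR}/\pi_0+o(1).$$

The last bound is attained without looking at the data, by declaring everyone a member with a fixed probability. For $\delta>0$, part (a) shows that almost perfect inference survives a sufficiently small constant $\vartheta$, chosen independently of $\alpha$. The attack in Theorem 5 is an exhaustive search. We next turn to the efficient Algorithm 2.

### 4.2 Asymptotic detection power

Write $d=\beta-\widehat\beta$ and $\tau^2=\sigma^2+d^\top\Sigma d$.

**Assumption 6.** *We have $\delta>0$, and the following limits hold in probability:*
$$\tau^2\to\sigma_0^2,\qquad \|M\circ r\|^2/n\to\sigma_1^2>0,\qquad \widehat\beta^\top\Sigma^{-1}\widehat\beta\to a>0,\qquad \widehat\beta^\top d\to b .$$

These limits exist in the *isotropic case*, where $\Sigma=I$ and $\|\beta\|^2\to\rho$. Let $m_\alpha$ and $m'_\alpha$ be the integrals of $(x+\alpha)^{-1}$ and $(x+\alpha)^{-2}$ under the Marchenko–Pastur law of ratio $\gamma$, and let $\bar m_\alpha=m_\alpha-\alpha m_\alpha'$. A standard computation (see [10] and Appendix A.4) gives
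$$\begin{aligned}
\sigma_0^2&=\sigma^2+\rho\alpha^2m'_\alpha+\sigma^2\gamma\bar m_\alpha, & a&=\rho(1-2\alpha m_\alpha+\alpha^2m'_\alpha)+\sigma^2\gamma\bar m_\alpha,\\
\sigma_1^2&=\rho\alpha^2\bar m_\alpha+\sigma^2(1-\gamma+\gamma\alpha^2m'_\alpha), & b&=(\rho\alpha-\sigma^2\gamma)\bar m_\alpha .
\end{aligned}\tag{2}$$

Define a symmetric $2\times2$ matrix $L$ by
$$L_{00}=1+\frac{\pi_0(\sigma_0^2-\sigma^2)}{\delta\sigma^2},\qquad L_{01}=\frac{\alpha b\sigma_0}{\gamma\sigma^2\sigma_1}\sqrt{\frac{\pi_0}{\pi_1}},\qquad L_{11}=\frac{\alpha^2(a+b^2/\sigma^2)}{\gamma\sigma_1^2}.$$
Let $J\sim\mathrm{Bernoulli}(\pi_1)$ and $Z,Z'\sim\mathcal N(0,1)$ be independent, and set
$$W=|Z|\Big(\frac{1-J}{\sqrt{\pi_0}},\,-\frac{J}{\sqrt{\pi_1}}\Big)^{\!\top},\qquad c_\bullet=(1-2J)\frac{f(\sigma_JZ)}{|\sigma_JZ|}.$$
The critical ratio is
$$\delta^\star=\sup\Big\{2\mathbb E[Z'U]-\mathbb EU^2-\mathbb E[UW]^\top(L-I)\,\mathbb E[UW]\;:\;U\ge0,\ \mathbb E[c_\bullet U]\le0\Big\},\tag{3}$$
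where $U$ ranges over square-integrable functions of $(J,Z,Z')$.

**Theorem 7.** *Let Assumptions 4 and 6 hold.*

*(a) If $\delta>\delta^\star$, then w.h.p. $M$ is the unique solution of the exact program, so $\mathrm{FDR}\to0$ and $\mathrm{TPR}\to1$. Moreover, there is a constant $C$ such that the following holds for each fixed $\eta\in(0,1]$. W.h.p., simultaneously for all $\widetilde\beta$ with $\|\widetilde\beta-\widehat\beta\|\le\eta$, Algorithm 2 misclassifies at most $C\eta^{2/3}N$ candidates.*

*(b) If $\delta<\delta^\star$, then w.h.p. $M$ is not the unique solution of the exact program.*

Under a perturbation as in (a), both FDR and $1-\mathrm{TPR}$ are asymptotically $O(\eta^{2/3})$. The matrix $L-I$ accounts for the dependence between the design and the residuals. The next result gives explicit consequences.

**Corollary 8.** *Let Assumptions 4 and 6 hold.*

*(i) For every $f$, $\Sigma$ and $\alpha$, we have $\delta^\star\le1-\pi_0/2$.*

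*(ii) In the isotropic case with $f(x)=|x|$, suppose that*
$$\delta>\Psi(\pi_0):=\min_{t\ge0}\big\{\pi_0\mathbb E(Z-t)_+^2+\pi_1\mathbb E(Z+t)_+^2\big\}.$$
*Then $\delta>\delta^\star$ for all sufficiently large $\alpha$.*

*(iii) In the isotropic case with $f\equiv0$, suppose that $1/2<\delta<\pi_1$. Then $\delta<\delta^\star$ for all sufficiently small $\alpha$, and $\delta>\delta^\star$ for all sufficiently large $\alpha$.*

The function $\Psi$ is the threshold of binary compressed sensing [21]. Taking $t=0.86$ shows that $\Psi(0.9)<0.26$. So for $\pi_0=0.9$ and $\gamma\ge2.6$, a linear program recovers every member under strong regularization. In the same regime, the limiting TPR in [11, Proposition 9] is zero at any fixed level $q<0.9$ once $\alpha$ is large.

## 5 Discussion

In the model of [11], no choice of ridge penalty hides membership, because the predictions can be decoded exactly in polynomial time. Protection has to come from limiting the accuracy of the release. For sublinear dimension, Theorem 5 identifies how much Gaussian noise this takes.

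The results have several limitations. Theorem 3 uses on the order of $N^2$ bits of each prediction, so it does not apply to ordinary floating-point output. Theorems 5 and 7 tolerate perturbations but assume Gaussian covariates. As in [11], every training record belongs to the candidate pool. We do not determine the best FDR–TPR trade-off of efficient attacks at constant precision when $\delta<\delta^\star$. The paper is theoretical and reports no experiments.

## A Proofs

### A.1 Proof of Theorem 3

We use the following result of [15]. Given a basis of an integer lattice of rank $k$, the LLL algorithm runs in polynomial time. Its first output vector is nonzero and at most $2^{(k-1)/2}$ times as long as any nonzero lattice vector.

The next lemma is a form of the argument in [14, 6].

**Lemma 9.** *Let $A$ be a random matrix with $k\ge2$ columns and at most $k^2$ rows. Let $w\in\{0,1\}^k$ be fixed and nonzero, with $Aw=0$. Suppose that*
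$$\mathbb P(\|Az\|_\infty\le t)\le\sqrt{t/\theta}\qquad\text{for all }t>0\text{ and }z\in\mathbb Z^k\setminus\mathbb Zw. \tag{4}$$
*If $B\ge8k^2+\log_2\frac1{\theta q^2}$, then steps 2 and 3 of Algorithm 1 produce a nonzero multiple of $w$ with probability at least $1-q$.*

*Proof.* Each entry of $\widetilde Aw$ has magnitude at most $k$, so $\|(w,\widetilde Aw)\|\le2k^2$. The output $(z,\widetilde Az)$ therefore has $z\ne0$ and length at most $\ell:=2^{k/2+1}k^2$. It follows that
$$\|z\|_\infty\le\ell,\qquad 2^B\|Az\|_\infty\le\|\widetilde Az\|_\infty+\|z\|_1\le2k\ell .$$
At most $(3\ell)^k$ integer vectors satisfy the first inequality. By (4), the probability that one of them lies outside $\mathbb Zw$ and satisfies the second is at most $(3\ell)^k(2k\ell\,2^{-B}/\theta)^{1/2}$. This is at most $q$, because $2k\ell(3\ell)^{2k}\le2^{8k^2}$ for $k\ge2$. □

*Proof of Theorem 3.* By (1), $Y=Tr$ with $T=I+K\operatorname{diag}(M)/\lambda$. This matrix is invertible, since $\det T=\det(I+K_{\mathcal{II}}/\lambda)>0$, where $\mathcal I$ indexes the members. Hence $r$ is Gaussian with precision matrix $T^\top T/\sigma^2$, whose diagonal entries are at most $s^{-2}$. Given the other coordinates $r_{-i}$, the variable $r_i$ is thus Gaussian with standard deviation at least $s$. Consequently
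$$\mathbb P(|r_i-\phi(r_{-i})|\le t\mid r_{-i})\le t/s\quad\text{for every function }\phi. \tag{5}$$

*Case (a).* Take $w=(M,1)$, so that $Aw=0$ by (1). For any $z$, identity (1) gives
$$Az=\sum_{i\le N}(z_i-z_{N+1}M_i)\,r_ik_i .$$
If $z\notin\mathbb Zw$, some $z_i-z_{N+1}M_i$ is a nonzero integer. The $i$th entry of $Az$ is then affine in $r_i$, with slope of magnitude at least $K_{ii}$. By (5),
$$\mathbb P(\|Az\|_\infty\le t)\le\min\{1,t/\theta\}\le\sqrt{t/\theta}.$$

*Case (b).* Take $w=M$. Substituting (1) for $\widehat Y$ gives
$$\lambda Az=\sum_{i<j}(z_iM_j-z_jM_i)\,r_ir_j\;k_i\wedge k_j .$$
In particular $Aw=0$. Let $z\notin\mathbb ZM$. Since $M$ is a nonzero binary vector, $z$ is not a real multiple of $M$ either. So $z_iM_j-z_jM_i$ is a nonzero integer for some $i<j$.

The $(i,j)$ entry of $k_i\wedge k_j$ is $K_{ii}K_{jj}-K_{ij}^2$. The $(i,j)$ entry of $\lambda Az$ is multilinear in $r$, so it has the form
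$$r_i(\omega r_j+\phi_1)+\phi_2 .$$
Here $\omega$ is a constant with $|\omega|\ge\Delta$, the function $\phi_1$ involves neither $r_i$ nor $r_j$, and $\phi_2$ does not involve $r_i$. Split according to whether $|\omega r_j+\phi_1|\le v$, and apply (5) to $r_j$ in the first case and to $r_i$ in the second. This gives
$$\mathbb P(\|Az\|_\infty\le t)\le\frac v{\Delta s}+\frac{\lambda t}{vs}.$$
The choice $v=\sqrt{\lambda t\Delta}$ yields (4).

In both cases Lemma 9 applies with $k\le N+1$. A nonzero multiple of $w$ gives $\widehat M=M$. □

### A.2 Proof of Theorem 5

From now on, $C$ denotes a constant that may change between occurrences. Under Assumption 4, w.h.p. $\|X\|^2\le CN$ and $\|\widehat\beta\|^2\le\|Y\|^2/\lambda\le C$, and hence $\tau\le C$. Define
$$\Gamma=(\Sigma^{-1}+dd^\top/\sigma^2)^{-1}.$$
Then $\Gamma\preceq\Sigma$, $\det\Gamma=(\sigma^2/\tau^2)\det\Sigma$ and $\Gamma d=(\sigma^2/\tau^2)\Sigma d$.

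Let $\varsigma=\vartheta\sqrt N/(N+\lambda)$. For $m\in\{0,1\}^N$, let $\pi(m)$ be its prior mass and let $\widehat\beta(m)$ be the ridge fit on its support. Call $m$

- *typical* if $|\,\|m\|_1-\pi_1N|\le N^{2/3}$;
- *compatible* if $\|\widehat\beta(m)-\widetilde\beta\|\le2\varsigma\sqrt p$.

W.h.p. $M$ is typical and compatible. Typical vectors satisfy $\pi(m)=e^{-NH(\pi_0)+o(N)}$ uniformly, so there are at most $e^{NH(\pi_0)+o(N)}$ of them.

The normal equations give
$$(X^\top\operatorname{diag}(m)X+\lambda I)(\widehat\beta(m)-\widehat\beta)=X^\top((m-M)\circ r).$$
If $m$ and $M$ are both compatible, the left side has norm at most $4(\|X\|^2+\lambda)\varsigma\sqrt p$. So there is a constant $C_1=C_1(C_0,\delta)$ such that w.h.p. the event
$$\mathcal B_m=\big\{\|X^\top((m-M)\circ r)\|\le C_1\vartheta\sqrt{Np}\big\}$$
occurs for every compatible $m$.

**Lemma 10.** *Let $\mathcal F$ be generated by $M$, the training data and $r$. For each $\epsilon\in(0,1)$, there are a constant $C_\epsilon=C_\epsilon(\sigma,\delta,C_0)$ and an $\mathcal F$-measurable event of probability $1-o(1)$ on which*
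$$\mathbb P(\mathcal B_m\mid\mathcal F)\le(C_\epsilon\vartheta)^p\quad\text{for all typical }m\text{ with }\|m-M\|_1\ge\epsilon N .$$

*Proof.* Given $M$ and the training data, the non-member pairs $(x_i,r_i)$ are i.i.d. and jointly Gaussian. They satisfy $r_i=x_i^\top d+\varepsilon_i\sim\mathcal N(0,\tau^2)$ and $\operatorname{Cov}(x_i\mid r_i)=\Gamma$. Since $\tau\ge\sigma$, the following hold w.h.p.: $M$ is typical, $\tau/\sigma\le2^p$, and at most $\epsilon N/6$ non-members have $|r_i|\le\epsilon\sigma/6$. We work on this event.

As $m$ and $M$ are both typical, the set $\mathcal J=\{i:m_i=1,M_i=0\}$ has at least $\epsilon N/3$ elements for large $N$. Hence $\sum_{\mathcal J}r_i^2\ge(\epsilon/6)^3\sigma^2N$.

Given $\mathcal F$, the vector $X^\top((m-M)\circ r)$ is Gaussian with covariance $\Gamma\sum_{\mathcal J}r_i^2$. Its density is therefore at most
$$2^p\big(2\pi(\epsilon/6)^3\sigma^2N/C_0\big)^{-p/2}.$$
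A ball of radius $t$ in $\mathbb R^p$ has volume at most $(2\pi e/p)^{p/2}t^p$. Multiplying the two bounds, with $t=C_1\vartheta\sqrt{Np}$, proves the claim. □

*Proof of Theorem 5. Achievability.* The attack returns any typical compatible vector, or zero if there is none. Take $\epsilon=q\pi_1/3$ and $C_q=C_\epsilon$. By Lemma 10 and a union bound,
$$\mathbb P(\|\widehat M-M\|_1\ge\epsilon N)\le e^{NH(\pi_0)+o(N)}(C_\epsilon\vartheta)^p+o(1)\to0 .$$
Therefore $\mathrm{FDR}\le\epsilon/(\pi_1-\epsilon)+o(1)$ and $\mathrm{TPR}\ge1-\epsilon/\pi_1-o(1)$, which proves (a). If $\delta=0$ and $\kappa>H(\pi_0)$, the condition in (a) holds for every $q$. This proves the first claim of (b).

*Converse.* Let $\delta=0$ and $\kappa<H(\pi_0)$. We first bound the posterior. Let $\varphi$ be the $\mathcal N(0,\varsigma^2I_p)$ density. Given $(X,Y)$, the release has density
$$\mathcal Z(\cdot)=\sum_m\pi(m)\varphi(\cdot-\widehat\beta(m)).$$
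W.h.p. $\widetilde\beta$ lies in a fixed ball of radius $C$, whose volume is $v\le(C/\sqrt p)^p$. The probability that it lies in this ball and has $\mathcal Z(\widetilde\beta)\le1/(Nv)$ is at most $1/N$. Thus w.h.p., for all $m$,
$$\mathbb P(M=m\mid X,Y,\widetilde\beta)\le\pi(m)\,Nv\,(2\pi\varsigma^2)^{-p/2}\le\pi(m)\,\vartheta^{-p}e^{o(N)} .\tag{6}$$
The last step uses $p\log(N/p)=o(N)$.

Draw $M'$ from the posterior, conditionally independently of $M$. Then $(X,Y,\widetilde\beta,M')$ has the same law as $(X,Y,\widetilde\beta,M)$, so w.h.p. $M'$ is typical and compatible. Fix $\epsilon<1/2$ with $H(\epsilon)<H(\pi_0)-\kappa$. We rule out two sets of values for $M'$.

First, there are at most $e^{NH(\epsilon)}$ vectors with $\|m-M\|_1<\epsilon N$. By (6), the typical ones among them have total posterior mass at most $e^{N(H(\epsilon)-H(\pi_0)+\kappa+o(1))}\to0$.

Second, let $\mathcal S$ be the set of typical $m$ with $\|m-M\|_1\ge\epsilon N$ and $|m^\top M-\pi_1^2N|>\epsilon N$. For typical $M$ and large $N$, Hoeffding's inequality gives $\pi(\mathcal S)\le2e^{-\epsilon^2N/2}$. By Lemma 10 and Markov's inequality, w.h.p.
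$$\sum_{m\in\mathcal S}\pi(m)\,\mathbb I(\mathcal B_m)\le2Ne^{-\epsilon^2N/2}(C_\epsilon\vartheta)^p .$$
By (6), the compatible elements of $\mathcal S$ have posterior mass at most $e^{-\epsilon^2N/2+o(N)}\to0$.

Since $\epsilon$ can be arbitrarily small, $M^\top M'/N\to\pi_1^2$ in probability. Let $\mu=\mathbb E[M\mid X,Y,\widetilde\beta]$. Then
$$\mathbb E\|\mu-\pi_1\mathbf 1\|^2=\mathbb E[M^\top M']-\pi_1^2N=o(N).$$
For any attack, the Cauchy–Schwarz inequality now gives $\mathbb E[\widehat M^\top M]=\mathbb E[\widehat M^\top\mu]=\pi_1\mathbb ER+o(N)$. As $n/N\to\pi_1$, we obtain
$$\mathrm{TPR}=\mathbb ER/N+o(1),\qquad\mathrm{FDR}\ge\mathbb EV/N=\pi_0\,\mathbb ER/N+o(1).$$
The converse follows. □

### A.3 Proof of Theorem 7

For a closed convex cone $\mathcal K\subset\mathbb R^N$, let $\Pi_{\mathcal K}$ be the projection onto it and let $\mathcal K^\circ$ be its polar. Its statistical dimension is $\operatorname{sd}(\mathcal K)=\mathbb E\|\Pi_{\mathcal K}h\|^2$, where $h\sim\mathcal N(0,I_N)$. We use the following standard facts, in which $G$ is an $N\times k$ standard Gaussian matrix.

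- **(F1)** [9] With probability at least $1-e^{-t^2/2}$, every unit vector $x\in\mathcal K$ satisfies $\|G^\top x\|\ge\sqrt{k-1}-\sqrt{\operatorname{sd}(\mathcal K)}-t$.
- **(F2)** [2] $\operatorname{sd}(\mathcal K)+\operatorname{sd}(\mathcal K^\circ)=N$.
- **(F3)** If $\psi$ is $\ell$-Lipschitz in the Frobenius norm, then $\mathbb Ee^{t(\psi(G)-\mathbb E\psi(G))}\le e^{t^2\ell^2/2}$.
- **(F4)** If $k\le N$, all singular values of $G$ lie within $\sqrt k+t$ of $\sqrt N$, with probability at least $1-2e^{-t^2/2}$.

Let $u_1=M\circ r$, $u_0=r-u_1$ and $e_j=u_j/\|u_j\|$. The first lemma describes the design given the residuals.

**Lemma 11.** *Fix $M\ne0$. Let $\mathbb Q$ be the law under which $(r,\widehat\beta)$ has its true distribution and*
$$X=\frac{\lambda}{\|u_1\|}e_1\widehat\beta^\top+\frac{u_0(\Sigma d)^\top}{\tau^2}+(I-e_1e_1^\top)G\,\Gamma^{1/2},\tag{7}$$
*where $G$ is an independent $N\times p$ standard Gaussian matrix. Then every event $\mathcal A$ determined by $(X,r)$ satisfies*
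$$\mathbb P(\mathcal A)\le e^{p\|\Sigma\|/\lambda}\,\mathbb Q(\mathcal A)^{1/2}.$$

*Proof.* Change variables by $Y=Tr$, as in Appendix A.1. The density of $(X,r)$ is proportional to
$$\exp\Big(-\tfrac12\operatorname{tr}(X\Sigma^{-1}X^\top)-\frac{\|r-Xd\|^2}{2\sigma^2}\Big)\,e^{\psi},\qquad\psi=\log\det(I+X_{\rm tr}X_{\rm tr}^\top/\lambda),$$
where $d=\beta-X^\top u_1/\lambda$.

For fixed $r$, split $X$ into the orthogonal coordinates $X^\top e_1=\lambda\widehat\beta/\|u_1\|$ and $X_\perp=(I-e_1e_1^\top)X$. Conditioning on $(r,\widehat\beta)$ fixes the first coordinate and $d$. Since $(I-e_1e_1^\top)r=u_0$, the conditional density of $X_\perp$ is proportional to
$$\exp\Big(-\tfrac12\operatorname{tr}(X_\perp\Gamma^{-1}X_\perp^\top)+u_0^\top X_\perp d/\sigma^2\Big)\,e^{\psi}.$$
Without the factor $e^\psi$, this is the Gaussian law in (7), because $\Gamma d/\sigma^2=\Sigma d/\tau^2$. So, conditionally, $d\mathbb P/d\mathbb Q=e^\psi/\mathbb E_{\mathbb Q}e^\psi$.

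The gradient of $\psi$ in $X_{\rm tr}$ has at most $p$ nonzero singular values. Each has the form $2x/(\lambda+x^2)$ and is at most $\lambda^{-1/2}$. As $\Gamma\preceq\Sigma$, the function $\psi$ is $\ell$-Lipschitz in $G$ with $\ell^2=p\|\Sigma\|/\lambda$. By (F3) and Jensen's inequality, $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{2\ell^2}$. The Cauchy–Schwarz inequality finishes the proof. □

The ratio $p\|\Sigma\|/\lambda$ is bounded. Hence events that hold w.h.p. under $\mathbb Q$ also hold w.h.p. under $\mathbb P$.

We next express uniqueness geometrically. Almost surely all $r_i$ are nonzero. Define
$$S=\operatorname{diag}\big((1-2M_i)\operatorname{sign}r_i\big),\qquad c_i=(1-2M_i)\frac{f(r_i)}{|r_i|},\qquad\mathcal C=\{v\ge0:c^\top v\le0\}.$$
For $w\in[0,1]^N$, the vector with entries $v_i=|w_i-M_i||r_i|$ satisfies
$$Sv=(w-M)\circ r,\qquad c^\top v=\sum_if(r_i)(w_i-M_i).\tag{8}$$
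Every sufficiently small $v\ge0$ arises in this way. Therefore $M$ is the unique solution of the exact program if and only if $\mathcal C\cap\ker(X^\top S)=\{0\}$.

Let $E=S[e_0,e_1]$, which has orthonormal columns, and set
$$\Lambda=I+E(L-I)E^\top,\qquad\mathcal K=\Lambda^{1/2}\mathcal C .$$
To see that $L$ is positive definite, consider the vectors
$$g_0=\|u_0\|\,\Gamma^{-1/2}\Sigma d/\tau^2,\qquad g_1=\lambda\,\Gamma^{-1/2}\widehat\beta/\|u_1\| .$$
Using $\Gamma^{-1}\Sigma d=(\tau^2/\sigma^2)d$, we find
$$\|g_0\|^2=\frac{\|u_0\|^2(\tau^2-\sigma^2)}{\tau^2\sigma^2},\qquad g_0^\top g_1=\frac{\lambda\|u_0\|\,\widehat\beta^\top d}{\|u_1\|\sigma^2},\qquad\|g_1\|^2=\frac{\lambda^2\,\widehat\beta^\top\Gamma^{-1}\widehat\beta}{\|u_1\|^2}.$$
The non-member residuals are conditionally i.i.d. $\mathcal N(0,\tau^2)$, so $\|u_0\|^2/N\to\pi_0\sigma_0^2$. Assumption 6 then gives
$$(g_j^\top g_k/p)_{j,k}\to L-\operatorname{diag}(1,0)\quad\text{in probability}.\tag{9}$$
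Thus $L\succeq\operatorname{diag}(1,0)$. Together with $L_{11}>0$, this implies $L\succ0$. In particular, $\Lambda$ and $\Lambda^{-1}$ are bounded.

**Lemma 12.** *We have $\operatorname{sd}(\mathcal K)/N\to\delta^\star$ in probability. Moreover, w.h.p. every $v\ge0$ satisfies*
$$\operatorname{dist}(v,\mathcal C)\le C(c^\top v)_+/\sqrt N.\tag{10}$$

*Proof.* Rotate the member rows and the non-member rows of $(X,\varepsilon)$ separately. This preserves their law and $\widehat\beta$, and it rotates $u_1$ and $u_0$. We may therefore write $r_i=\widehat\sigma_{M_i}Z_i$, where the $Z_i$ are i.i.d. standard normal and independent of $M$, and $\widehat\sigma_j\to\sigma_j$ in probability.

Let $W_i^\top$ be the $i$th row of $\sqrt NE$. For $t>0$ and $x\neq0$,
$$\Big|\frac{f(tx)}{|tx|}-\frac{f(x)}{|x|}\Big|\le2\operatorname{Lip}(f)\frac{|t-1|}t .$$
So the array $(W_i,c_i)_{i\le N}$ is within Euclidean distance $o_P(\sqrt N)$ of $N$ i.i.d. copies of $(W,c_\bullet)$. The law of large numbers therefore applies to the averages below.

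If $f\equiv0$, then (10) is trivial. Otherwise $\mathbb P(c_\bullet<0)>0$, so the negative part $c_-\ge0$ of $c$ satisfies $\|c_-\|^2\ge N/C$ w.h.p. The vector $v+(c^\top v)_+c_-/\|c_-\|^2$ lies in $\mathcal C$, which proves (10).

Since $\mathbb EWW^\top=I$, Bessel's inequality shows that the objective in (3) is strongly concave. It has a maximizer $U^\star$. There is also a Lagrange multiplier $t\ge0$ with $t\,\mathbb E[c_\bullet U^\star]=0$. Indeed, take $t=0$ if $f\equiv0$, and otherwise use the strictly feasible point $U=(c_\bullet)_-$. The first-order condition is
$$U^\star=(Z'-\nu^\top W-tc_\bullet)_+,\qquad\nu=(L-I)\,\mathbb E[U^\star W].$$

Take an independent $h\sim\mathcal N(0,I_N)$, and let
$$\Phi_N=\sup_{v\in\mathcal C}\,(2h^\top v-v^\top\Lambda v),\qquad\mathcal L(v)=2(h-tc)^\top v-v^\top\Lambda v .$$
Set $\zeta_i=h_i-\nu^\top W_i-tc_i$ and $v^\star=\zeta_+$. By the law of large numbers,
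$$\mathcal L(v^\star)/N\to\delta^\star,\qquad c^\top v^\star/N\to\mathbb E[c_\bullet U^\star]\le0,\qquad(L-I)E^\top v^\star/\sqrt N\to\nu .$$
The last limit gives $\nabla\mathcal L(v^\star)=-2\zeta_-+o_P(\sqrt N)$, with the error measured in norm.

For $v\in\mathcal C$ we have $\zeta_-^\top(v-v^\star)=\zeta_-^\top v\ge0$. Hence, uniformly on $\mathcal C$,
$$2h^\top v-v^\top\Lambda v\le\mathcal L(v)\le\mathcal L(v^\star)+o_P(\sqrt N)\|v-v^\star\|-\|v-v^\star\|^2/C\le N\delta^\star+o_P(N).$$
In the other direction, (10) provides a point of $\mathcal C$ within $o_P(\sqrt N)$ of $v^\star$. Since $t\,c^\top v^\star=o_P(N)$, its objective value is $N\delta^\star+o_P(N)$. Thus $\Phi_N/N\to\delta^\star$.

Finally, $\Phi_N=\|\Pi_{\mathcal K}\Lambda^{-1/2}h\|^2$. We have $\|\Lambda^{-1/2}h-h\|=O_P(1)$, because $\Lambda-I$ has rank at most two. The map $h\mapsto\|\Pi_{\mathcal K}h\|$ is 1-Lipschitz, so (F3) gives $\sqrt{\Phi_N}=\sqrt{\operatorname{sd}(\mathcal K)}+O_P(1)$. □

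*Proof of Theorem 7. Coupling with a Gaussian matrix.* Work under $\mathbb Q$, conditionally on $(M,r,\widehat\beta)$. By (7),
$$SX\Gamma^{-1/2}=EF+(I-EE^\top)SG,$$
where the $2\times p$ matrix $F$ has rows $(g_0+G^\top e_0)^\top$ and $g_1^\top$. The two summands are independent. By (9), $FF^\top/p\to L$ in probability.

Write $F=(FF^\top)^{1/2}F_0$, where $F_0$ has orthonormal rows. Independently, draw a Haar orthogonal $p\times p$ matrix $O$ and a standard $2\times2$ Wishart matrix $\Omega$ with $p$ degrees of freedom. Then $\Omega^{1/2}F_0O$ is standard Gaussian and is independent of $(I-EE^\top)SGO$. Hence
$$G'=E\,\Omega^{1/2}F_0O+(I-EE^\top)SGO$$
is standard Gaussian and independent of $\mathcal K$. Set $\widetilde G=\Lambda^{-1/2}SX\Gamma^{-1/2}O$. Then
$$\|\widetilde G-G'\|=\|L^{-1/2}(FF^\top)^{1/2}-\Omega^{1/2}\|=o_P(\sqrt N),\qquad\widetilde G^\top\Lambda^{1/2}v=O^\top\Gamma^{-1/2}X^\top Sv.\tag{11}$$

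*Part (a).* Let $\delta>\delta^\star$. By (F1) and Lemma 12, w.h.p. $\|G'^\top x\|\ge\sqrt N\|x\|/C$ for all $x\in\mathcal K$. Since $\|\Gamma^{-1}\|\le C$ w.h.p., (11) gives
$$\|X^\top Sv\|\ge\sqrt N\,\|v\|/C\qquad\text{for all }v\in\mathcal C.\tag{12}$$
By Lemma 11, (12) also holds w.h.p. under $\mathbb P$. This proves uniqueness.

Now let $\|\widetilde\beta-\widehat\beta\|\le\eta$. The vector $M$ is feasible in Algorithm 2, because
$$X^\top(M\circ\widetilde r)-\lambda\widetilde\beta=(X_{\rm tr}^\top X_{\rm tr}+\lambda I)(\widehat\beta-\widetilde\beta).$$
Let $w$ be any minimizer, and define $v$ as in (8). We have $\|\widetilde r-r\|\le\|X\|\eta$. Feasibility of $w$ and $M$, together with optimality of $w$, gives
$$\|X^\top Sv\|\le(3\|X\|^2+2\lambda)\eta\le CN\eta,\qquad c^\top v\le\operatorname{Lip}(f)\|\widetilde r-r\|_1\le CN\eta .$$
By (10), $v$ is within $C\sqrt N\eta$ of a point of $\mathcal C$. Applying (12) to that point shows that $\|v\|\le C\sqrt N\eta$.

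A misclassified candidate has $v_i\ge|r_i|/2$. For fixed $t>0$, the representation $r_i=\widehat\sigma_{M_i}Z_i$ shows that w.h.p. at most $CtN$ residuals have $|r_i|\le t$. The number of errors is therefore at most $CtN+4\|v\|^2/t^2$. Taking $t=\eta^{2/3}$ proves (a).

*Part (b).* Let $\delta<\delta^\star$. Lemma 12 implies $\delta^\star\le1$, so $\delta<1$. We again work under $\mathbb Q$. The orthogonal complement of the range of $G'$ is uniformly distributed. We can therefore realize it as the range of an $N\times(N-p)$ standard Gaussian matrix $G''$ that is independent of $\mathcal K$. By (F2), $\operatorname{sd}(\mathcal K^\circ)/N\to1-\delta^\star<1-\delta$. So (F1) gives, w.h.p.,
$$\|G''^\top y\|\ge\sqrt N/C\qquad\text{for all unit vectors }y\in\mathcal K^\circ.\tag{13}$$

Suppose that $M$ is the unique solution. By (11), $\ker\widetilde G^\top$ misses the compact convex set $\Lambda^{1/2}\{v\in\mathcal C:\mathbf 1^\top v=1\}$. This set is w.h.p. nonempty and generates $\mathcal K$. Strict separation gives a unit vector $y\in\mathcal K^\circ$ orthogonal to that kernel, so $y=\widetilde Gz$ for some $z$.

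By (F4) and (11), $\|z\|\le C/\sqrt N$. Since $G''^\top G'=0$,
$$\|G''^\top y\|\le\|G''\|\,\|\widetilde G-G'\|\,\|z\|=o_P(\sqrt N).$$
This contradicts (13). So uniqueness has vanishing probability under $\mathbb Q$, and by Lemma 11 also under $\mathbb P$. □

### A.4 Proof of (2) and Corollary 8

*Proof of (2).* Let $\widehat\Sigma=X_{\rm tr}^\top X_{\rm tr}/n$. Then
$$\widehat\beta=(\widehat\Sigma+\tfrac\lambda nI)^{-1}(\widehat\Sigma\beta+X_{\rm tr}^\top\varepsilon_{\rm tr}/n),\qquad r_{\rm tr}=\lambda(X_{\rm tr}X_{\rm tr}^\top+\lambda I)^{-1}(X_{\rm tr}\beta+\varepsilon_{\rm tr}).$$
Each quantity in Assumption 6 is a quadratic polynomial in $\varepsilon_{\rm tr}$, with variance $O(1/n)$ given $X_{\rm tr}$. Its conditional mean is a combination of normalized traces and of terms $\beta^\top\phi(\widehat\Sigma)\beta$, with $\phi$ bounded and continuous. By rotational invariance,
$$\beta^\top\phi(\widehat\Sigma)\beta=\|\beta\|^2p^{-1}\operatorname{tr}\phi(\widehat\Sigma)+o_P(1).$$
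The Marchenko–Pastur law now gives (2). □

*Proof of Corollary 8.* (i) Let $W^{(1)}=-J|Z|/\sqrt{\pi_1}$ and $U_\perp=JU-\mathbb E[UW^{(1)}]W^{(1)}$. Since $L\succeq\operatorname{diag}(1,0)$ and $\mathbb E[Z'W^{(1)}]=0$, the objective in (3) is at most
$$\mathbb E[(1-J)(2Z'U-U^2)]+\pi_1-\mathbb E(U_\perp-JZ')^2 .\tag{14}$$
For $U\ge0$, this is at most $\pi_0\mathbb E(Z')_+^2+\pi_1=1-\pi_0/2$.

(ii) The Marchenko–Pastur law has first two moments $1$ and $1+\gamma$. As $\alpha\to\infty$, (2) therefore gives
$$\sigma_0^2,\sigma_1^2\to\rho+\sigma^2,\qquad\alpha b\to\rho,\qquad\alpha^2a\to\rho(1+\gamma)+\sigma^2\gamma .$$
It follows that $L\to I+\frac{\rho}{\gamma\sigma^2}vv^\top$, where $v=(\sqrt{\pi_0/\pi_1},1)^\top$. For any $\epsilon\in(0,1)$, we thus have $L\succeq(1-\epsilon)I$ once $\alpha$ is large. By Bessel's inequality, for each $t\ge0$,
$$\delta^\star\le\sup_{U\ge0}\big\{2\mathbb E[(Z'-tc_\bullet)U]-(1-\epsilon)\mathbb EU^2\big\}=\frac{\mathbb E(Z'-tc_\bullet)_+^2}{1-\epsilon}.\tag{15}$$
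For $f(x)=|x|$ we have $c_\bullet=1-2J$. Hence $\limsup_{\alpha\to\infty}\delta^\star\le\Psi(\pi_0)$.

(iii) For $f\equiv0$, (15) gives $\limsup_{\alpha\to\infty}\delta^\star\le1/2<\delta$.

Now let $\alpha\to0$. Since $\gamma=\delta/\pi_1<1$, the quantities $a$ and $b$ stay bounded and $\sigma_1^2\to\sigma^2(1-\gamma)>0$. Hence $L_{11}\to0$. Take $U=J(Z'+k|Z|)_+$. Its objective value converges to the expression (14), which equals $\pi_1-\mathbb E(U_\perp-JZ')^2$. The variable $U_\perp-JZ'$ is an orthogonal projection of $J(Z'+k|Z|)_-$, so it tends to zero in $L^2$ as $k\to\infty$. Therefore $\liminf_{\alpha\to0}\delta^\star\ge\pi_1>\delta$. □

## B Failure of conditional sufficiency

In [11], the summary $Z_j$ of candidate $j$ contains its residual and its ridge leverage $h_j$. The leverage is computed on the true training set with $j$ adjoined. Assumption 5 of [11] reads
$$\mathbb P(M_i=0\mid X,Z_1,\dots,Z_N)=\mathbb P(M_i=0\mid X,Z_i).$$

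**Proposition 13.** *If $N\ge2$ and the $x_i$ are i.i.d. with a Lebesgue density, then this equality fails almost surely.*

*Proof.* Fix $j\ne i$. By the Sherman–Morrison formula,
$$\frac{h_j}{1-h_j}=x_j^\top\Big(\lambda I+\sum_{k\ne j}M_kx_kx_k^\top\Big)^{-1}x_j .$$
Two different values of $(M_k)_{k\ne j}$ almost surely give different matrices in the parentheses, since the difference of their traces is a nonzero polynomial in $X$. The difference of the two inverses is then a nonzero quadratic form. It almost surely does not vanish at the independent point $x_j$.

So $(X,h_j)$ determines $M_i$ almost surely, and the left side of the equality is $0$ or $1$. The right side is the local FDR of [11, Definition 4]. It is formed from two positive Gaussian densities, so it lies strictly between $0$ and $1$. □
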